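# A Product Law for Joint Sparse Recovery of Gaussian Sources with Coherent Dictionaries and Unknown Temporal Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

MUSIC finds the $k$ active rows of a jointly sparse signal on any full-spark $n\times m$ dictionary, but it needs $t=k$ independent snapshots. Augmented Bayesian compressive sensing aims to keep this tolerance for coherent dictionaries when $t<k$. We study how snapshots trade against measurements in its statistical model, where the active rows are independent Gaussian vectors sharing an arbitrary unknown nonsingular temporal correlation.

Let $\kappa\ge m$ bound the range of source powers and the conditioning of the dictionary near the true support. Suppose the noise is independent of the sources and has relative size $\eta\le\kappa^{-16}$. We give an algorithm, polynomial-time in real arithmetic, that finds the support with high probability whenever $t(n-k)\ge c_0m\log^2\kappa$, where $c_0$ is a large absolute constant. No restricted isometry or incoherence condition is needed. For $m\ge2k$, $\kappa\ge2m^8$ and $\eta>0$, we also show that the worst-case statistical threshold is $t(n-k)\log(1/\eta)\asymp k\log(m/k)$. The algorithm is therefore optimal up to logarithms when, in addition, $m=O(k)$ and $1/\eta$ is polynomial in $m$.

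## 1 Introduction

We consider observations

$$Y=\Phi X_0+\mathcal E,\tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ is a known dictionary with unit-norm columns $\phi_j$, the matrix $X_0\in\mathbb R^{m\times t}$ is unknown, and $\mathcal E$ is noise. Only $k$ rows of $X_0$ are nonzero, and $t\le k<n<m$. The task is to find the set $\Omega_0$ of these rows. Least squares then estimates $X_0$, and does so exactly if $\mathcal E=0$.

Two resources make this task easier: the number $t$ of snapshots, and the number

$$d\triangleq n-k$$

of spare measurements. If $X_0$ has rank $k$ and there is no noise, MUSIC needs only $d=1$, however coherent the dictionary may be [6]. For smaller rank, the guarantees for hybrid subspace methods depend on restricted isometry properties (RIP), low coherence or a random dictionary [2, 9–11].

Wipf, Yun and Ling [17] asked for a method that performs optimally at every rank and tolerates coherent dictionaries. They extended Bayesian compressive sensing with an unknown matrix that mixes the snapshots, and reported good recovery in simulations. Their theorems concern the stationary points of the resulting cost. They apply when $t=k$, or when the row norms decay at an unspecified rate. This leaves open how many snapshots and spare measurements an efficient method needs on a coherent dictionary.

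We show that, for Gaussian sources drawn from their model and small noise, the two resources multiply. A polynomial-time algorithm succeeds with high probability once

$$t\,d\ \ge\ c_0\,m\log^2\kappa,\tag{2}$$

where $\kappa$ is a conditioning parameter defined in Section 2. For example, let $m=O(k)$ and let $\kappa$ be polynomial in $m$. Then $k/100$ snapshots need only $O(\log^2m)$ spare measurements, and $\sqrt k$ snapshots need $O(\sqrt k\log^2m)$. If $m\ge2k$, then at inverse-polynomial noise there are such dictionaries on which no estimator improves these figures by more than logarithmic factors.

Section 2 reviews subspace methods and states our assumptions. Section 3 derives the algorithm, and Section 4 states its guarantee together with the statistical limit. Section 5 discusses related work, and Section 6 contains the proofs.

## 2 Subspace Methods and Spare Measurements

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The positive part of a symmetric matrix $M$ is $M_+$, and logarithms are natural. The submatrix of $\Phi$ with columns in $\Omega$ is $\Phi_\Omega$, and $\Phi_0\triangleq\Phi_{\Omega_0}$.

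MUSIC tests each atom for orthogonality to the $d$-dimensional *noise subspace* $\mathrm{range}[\Phi_0]^\perp$. When $t<k$, the data reveal only a larger space, $\mathrm{range}[Y]^\perp$, which has $k-t$ spurious dimensions. Uniqueness for all coefficient matrices of rank $t$ then requires $t+d>k$ [5]. To go below this additive bound, one must restrict attention to typical coefficients.

We use the Gaussian model underlying [17]. The nonzero rows of $X_0$ form the matrix

$$\bar X_0=\Gamma_0^{1/2}G\Psi,\tag{3}$$

where $G\in\mathbb R^{k\times t}$ has iid standard Gaussian entries, $\Gamma_0=\mathrm{diag}(\gamma_j)_{j\in\Omega_0}$, and $\Psi\in\mathbb R^{t\times t}$ is invertible. The quantities $\Phi,\Omega_0,\Gamma_0,\Psi,\mathcal E$ are fixed, or jointly independent of $G$, and among them only $\Phi$ is known. For a known number $\kappa\ge m$ we assume:

- **(A1)** $1/\kappa\le\gamma_j\le1$ for all $j\in\Omega_0$.
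- **(A2)** $\sigma_{\min}(\Phi_\Omega)\ge1/\kappa$ for every $\Omega\supseteq\Omega_0$ with $|\Omega|\le k+\lceil d/2\rceil$.
- **(A3)** $\|\mathcal E\Psi^{-1}\|\le\eta$, where $\eta\le\kappa^{-16}$.

The upper bound in (A1) is a normalization, since $\Psi$ absorbs the overall scale. Without noise, these assumptions put no further restriction on $\Psi$.

Every dictionary with $\mathrm{spark}[\Phi]=n+1$ satisfies (A2) for some finite $\kappa$. For the perturbed dictionaries of [17] with Gaussian perturbations, a polynomial value suffices.

**Lemma 1.** Let $A$ be any $n\times m$ matrix with columns of norm at most one, let $R$ have iid standard Gaussian entries, and let $0<\epsilon\le1$. Form $\Phi$ by normalizing the columns of

$$A+\epsilon R.\tag{4}$$

For each fixed $\Omega_0$, condition (A2) holds with $\kappa=2m^5/\epsilon$ with probability at least $1-2/m$.

The matrix $A$ may have repeated columns, and $\epsilon$ enters (2) only through its logarithm.

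## 3 A Sequential Approach to the Augmented Bayesian Model

The method of [17] fits the covariance $\Sigma_\Gamma=\Phi\Gamma\Phi^\top+\lambda I$. Maximizing the likelihood over $\Psi$ leaves the non-convex cost $t\log|\Sigma_\Gamma|+n\log|Y^\top\Sigma_\Gamma^{-1}Y|$. We keep the covariance model but remove $\Psi$ differently.

Let $u_1,u_2,\dots$ be the unit Gram–Schmidt vectors of the columns of $Y$. Put $V_s=\{u_1,\dots,u_{s-1}\}^\perp$, and let $P_s$ be the projector onto $V_s$. Whatever $\Psi$ is, $u_s$ is, up to noise, the direction of a fresh Gaussian snapshot projected onto $V_s$. We use these directions to build a whitening matrix that suppresses the signal subspace and leaves most of the noise subspace intact.

The whitening matrix $T$ has $n$ columns and linearly independent rows. To *load* a positive semidefinite matrix $H$ means to set

$$T\leftarrow(I+H)^{-1/2}T.$$

Define the parameters

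$$K=\lceil10^7\log\kappa\rceil,\quad L=\lceil12\log_2\kappa\rceil,\quad \tau=\Big\lfloor\frac t{2KL}\Big\rfloor,\quad \alpha=\frac{4^{-L}}\tau,\quad \omega=\frac\tau{1600}.$$

Split the first $t_0=KL\tau$ indices into $K$ consecutive *windows*, each made of $L$ *rounds* of $\tau$ indices.

At the start of a window, let $P$ be the current projector $P_s$. Initialize the rows of $T$ as an orthonormal basis of its range, and set

$$\mathcal B=\{P\Phi\Gamma\Phi^\top P:\ \Gamma\text{ real and diagonal}\}.$$

Give $\mathcal B$ the Frobenius inner product and an orthonormal basis $(B_i)$. Its dimension is at most $m$. For the current $T$, define operators $\mathcal J$ and $\mathcal H$ on $\mathcal B$, and matrices $F_i$ and $W$, by

$$\mathcal JB=TBT^\top,\qquad \mathcal H=\mathcal J^*\mathcal J+\alpha\,\mathrm{Id},\qquad F_i=\mathcal J\mathcal H^{-1/2}B_i,\qquad W=\sum_iF_i^2.\tag{5}$$

These are recomputed whenever $T$ changes. A large eigenvalue of $W$ marks a direction in which the model is too flexible to be estimated from $\tau$ snapshots.

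In round $r=1,\dots,L$, perform steps (a)–(c) for each index $s$ of the round, and then perform step (d).

- **(a)** While $W$ has a unit eigenvector $v$ with eigenvalue above $\omega$, load $vv^\top$.
- **(b)** Compute the ridge estimate $\hat B_s=\mathcal H^{-1}\mathcal J^*(Tu_su_s^\top T^\top)$.
- **(c)** Replace $T$ by $O^\top T$, where the columns of $O$ are an orthonormal basis of $(Tu_s)^\perp$. The row space of $T$ becomes $V_{s+1}$.
- **(d)** Load $H_r=2^r\big(\tau^{-1}\sum_sT\hat B_sT^\top\big)_+$, with the sum taken over the round.

After round $L$, let $\mathcal U$ be the span of the right singular vectors of $T$ with singular value at least $\kappa^{-2}$. Apply the MUSIC test with this subspace, followed by least squares:

$$\Omega=\{j:\|P_{\mathcal U}\phi_j\|\le\kappa^{-2}\},\qquad \hat x=\Phi_\Omega^\dagger u_1.\tag{6}$$

The window votes for the set $\{j\in\Omega:|\hat x_j|\ge\kappa^{-6}\|\hat x\|\}$. The algorithm returns the set with the most votes. All arbitrary choices are made by fixed rules.

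## 4 Analysis

**Theorem 1.** There is an absolute constant $c_0$ with the following property. Assume (1), (3) and (A1)–(A3), with $t\le k$. If

$$t(n-k)\ge c_0\,m\log^2\kappa,$$

then the algorithm of Section 3 returns $\Omega_0$ with probability at least $1-1/\kappa$. It uses a number of real arithmetic operations and symmetric eigendecompositions that is polynomial in $m$. It does not need to know $k$, $\Gamma_0$ or $\Psi$.

The product arises as follows. Each round doubles the weight placed on the signal subspace. In whitened coordinates, its estimation error has squared Frobenius norm $O(m/\tau)$, regardless of conditioning. Such an error can substantially disturb only $O(m/\tau)$ directions. Most of the noise subspace therefore survives when $\tau d\gg m$.

The next result shows that a product law also governs estimators with unlimited computation.

**Theorem 2.** Let $k\ge4$, $t\le k$ and $0<\eta\le\kappa^{-16}$.

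(I) Assume (1), (3) and (A1)–(A3). If

$$t(n-k)\log(1/\eta)\ge48\,k\log(em/k),$$

then an exhaustive search over supports of size $k$ returns $\Omega_0$ with probability at least $1-2/\kappa$.

(II) Let $m\ge\max(2k,16)$ and $\kappa\ge2m^8$. Suppose some estimator returns $\Omega_0$ with probability at least $3/4$ on every instance of (1) and (3) that satisfies (A1)–(A3). Then

$$t(n-k)\log(1/\eta)\ge\tfrac13\,k\log\lfloor m/k\rfloor.$$

This holds even if the estimator knows $k$ and knows that $\Gamma_0=I$ and $\Psi=I$.

The hard instances in (II) have the form (4) and white Gaussian noise. In the setting of (II), take $m=O(k)$ and $1/\eta$ polynomial in $m$. Then $td=\Omega(m/\log m)$ is necessary for any estimator, while $td$ of order $m\log^2m$ suffices in polynomial time.

Part (II) also shows why the MUSIC endpoint is hard to improve. If $n=k+1$, $m\ge k^{1+c}$ for a constant $c>0$, and $1/\eta$ is polynomial in $m$, then $\Omega(k)$ snapshots are necessary.

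Three limits should be noted. The converse needs positive noise. For $m\gg k$, the two theorems differ by a factor $m/k$ besides logarithms. Finally, Theorem 1 concerns the algorithm above, and says nothing about convergence of the iteration in [17].

## 5 Related Analytical and Algorithmic Work

The model (3) comes from multiple-response sparse Bayesian learning [16] and its temporally correlated extensions [17, 18]. Those papers analyze minima or stationary points of the cost, and do not give a polynomial-time tradeoff between $t$ and $d$.

Among subspace methods, Blanchard and Davies [2] obtain guarantees that improve with $t$ for Gaussian dictionaries. Kim and Chung [10] explicitly pursue the limit $n=k+1$, using RIP and coherence variants. Our final step, finding a superset of the support and pruning it by least squares, also appears in their algorithm. Local singular value conditions resembling (A2) appear in [10, 11]. Here that singular value affects the number of snapshots only logarithmically.

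The robust subspace recovery method of Hardt and Moitra [7] needs no incoherence, and can be applied to the atoms projected onto $\mathrm{range}[Y]^\perp$. Its density condition then reads $k/m>(k-t)/(n-t)$, which for $m\ge2k$ still forces $t+d>k$. Chandrasekaran, Meka and Stavropoulos [4] also allow arbitrary designs. They bound prediction error for random supports, with a sample size that is a higher power of $k$.

Product laws have precedents. Wax and Ziskind [15] obtained $2t(n-k)>k$ as a generic identifiability condition in array processing, without an efficient algorithm. Interleaved Reed–Solomon decoding attains the analogous tradeoff by using Vandermonde structure [3]. To our knowledge, Theorem 1 is the first polynomial-time guarantee of this kind for coherent dictionaries with no algebraic structure.

Several ingredients of the algorithm are borrowed. Step (b) is a ridge version of Anderson's scoring step [1], known in array processing as covariance matching [12]. The finite-sample likelihood analysis of such covariance models in [19] assumes more independent samples than dimensions, whereas we have $t<n$ dependent snapshots. Using only the directions of observations goes back to Tyler [13]. Improving a preconditioner over logarithmically many rounds is the strategy of Kamath, Li, Singhal and Ullman [8]. The log-determinant potential in Lemma 3 is in the spirit of Vaidya's volumetric barrier [14].

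## 6 Proofs

### 6.1 Removing the temporal correlation

Condition on everything except $G$. Factor $\Psi=O\Psi'$, with $O$ orthogonal and $\Psi'$ upper triangular with positive diagonal. Then

$$Y=\big(\Phi_0\Gamma_0^{1/2}GO+\mathcal E\Psi^{-1}O\big)\Psi'.$$

The factor $\Psi'$ does not change the Gram–Schmidt vectors, and $GO$ has the same law as $G$. Our estimators use $Y$ only through those vectors, so we may take $\Psi=I$. The columns of $Y$ are then $z_s+\varepsilon_s$, where

$$z_s\overset{\text{iid}}\sim N(0,C_0),\qquad C_0=\Phi_0\Gamma_0\Phi_0^\top,$$

and the $\varepsilon_s$ are the columns of a fixed matrix of norm at most $\eta$. Let $\mathcal F_s$ be the sigma-field generated by $z_1,\dots,z_s$.

If $k\ge4$ and $G_1$ consists of $t_1\le k/2$ columns of $G$, the inverse Wishart mean gives $\mathbb E\|G_1^\dagger\|_F^2=t_1/(k-t_1-1)\le2$. Hence

$$\Pr(\|G_1^\dagger\|>\kappa)\le2\kappa^{-2}.\tag{7}$$

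From here through Section 6.3, assume the hypotheses of Theorem 1. Choose $c_0$ large enough that

$$\tau\ge10^9\,m/d.\tag{8}$$

In particular, $\kappa\ge k\ge\tau\ge10^9$.

The $k$ nonzero eigenvalues of $C_0$ are at least $\kappa^{-3}$, and $t_0\le k/2$. By interlacing, $P_sC_0P_s$ has at least two eigenvalues of size $\kappa^{-3}$ or more whenever $s\le t_0+1$. Define

$$a_s=\mathrm{tr}(P_sC_0),\qquad \chi_s=\frac{\|P_sz_s\|^2}{a_s}-1,\qquad \bar u_s=\frac{P_sz_s}{\|P_sz_s\|}.$$

The sequence $a_s$ is non-increasing and lies in $[\kappa^{-3},\kappa]$. Also

$$\|u_s-\bar u_s\|\le2\eta/\|P_sz_s\|.\tag{9}$$

For a given window, let $a$ be the value of $a_s$ at its first index, and let $a'$ be the value just after its last index. Put $\vartheta=1-a'/a$. Call the window *stable* if $\vartheta\le1/2$ and $\sum_s\chi_s^2\le1/25$, where the sum runs over the window.

The next lemma says that the unknown normalization can fluctuate only at the cost of decreasing $a_s$.

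**Lemma 2.** Conditionally on all snapshots before a window,

$$\Pr(\text{the window is not stable})\le302\,\mathbb E\vartheta+0.01.$$

*Proof.* First condition on $\mathcal F_{s-1}$. Put $\rho=P_sC_0P_s/a_s$, with eigenvalues $\rho_i$ summing to one. Then $\mathbb E\chi_s^2=2\sum_i\rho_i^2$.

For iid standard Gaussians $g_i$, put $q=\sum_i\rho_ig_i^2$. Cauchy–Schwarz gives

$$\mathbb E[g_i^2/q]\ge1/\mathbb E[g_i^2q]=1/(1+2\rho_i)\ge1/3.$$

Therefore

$$\mathbb E[\bar u_s^\top\rho\,\bar u_s]=\sum_i\rho_i^2\,\mathbb E[g_i^2/q]\ge\tfrac16\,\mathbb E\chi_s^2.$$

The two eigenvalues noted above give $\mathbb E\|P_sz_s\|^{-1}\le\kappa^{3/2}\sqrt{\pi/2}$. By (9), $\mathbb E\|u_s-\bar u_s\|\le3\kappa^{-14.5}$. Since $u_s^\top\rho u_s=(a_s-a_{s+1})/a_s$, we obtain

$$\mathbb E[\chi_s^2\mid\mathcal F_{s-1}]\le6\,\mathbb E\Big[\frac{a_s-a_{s+1}}{a_s}\,\Big|\,\mathcal F_{s-1}\Big]+\kappa^{-13}.$$

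Multiply by the $\mathcal F_{s-1}$-measurable indicator of $a_s\ge a/2$ and sum over the window. This yields

$$\mathbb E\sum_s\mathbf 1[a_s\ge a/2]\,\chi_s^2\le12\,\mathbb E\vartheta+\kappa^{-12}.$$

In an unstable window, either $\vartheta>1/2$ or this sum exceeds $1/25$. Markov's inequality applied to both events proves the lemma. ∎

We now define an *auxiliary run* of the window, which lets us avoid conditioning on stability. Put

$$C=PC_0P/a,\qquad y_s=Pz_s/\sqrt a,\qquad c_s=\min(2,a/a_s).$$

Then $C\in\mathcal B$, $\mathrm{tr}\,C=1$, and $y_s\sim N(0,C)$ given $\mathcal F_{s-1}$.

As long as $a_s\ge a/2$ and the sum of $\chi_i^2$ from the start of the window through $s$ is at most $1/25$, set

$$e_s=-\frac{c_s\chi_s}{1+\chi_s},\qquad Q_s=u_su_s^\top-\bar u_s\bar u_s^\top.$$

Otherwise set $e_s=0$ and $Q_s=0$. Write $\beta_s=c_s+e_s$.

The auxiliary run uses $\beta_sy_sy_s^\top+Q_s$ in place of $u_su_s^\top$ in step (b), and is otherwise unchanged. On a stable window we have $\beta_s=a/\|P_sz_s\|^2$. Since $T=TP_s$ at step (b), the two runs then coincide.

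On every window, stable or not, $c_s\in[1,2]$ is $\mathcal F_{s-1}$-measurable and

$$\sum_se_s^2\le\tfrac14,\qquad \tfrac12\le\beta_s\le\tfrac52,\qquad \|Q_s\|_F\le\sqrt\alpha.\tag{10}$$

The first two bounds follow from $|e_s|\le\frac52|\chi_s|$ and the stopping rule. For the third, (9) gives $\|Q_s\|_F\le5\kappa^{-14.5}$, while $\sqrt\alpha\ge\frac12\kappa^{-12.5}$.

### 6.2 The estimation error in one window

Every update multiplies $T$ on the left by a matrix of norm at most one. Thus $\|T\|\le1$ throughout. For a fixed symmetric $B$, the norm $\|TBT^\top\|_F$ never increases. If $B\succeq0$, the $i$-th largest eigenvalue of $TBT^\top$ never increases either.

**Lemma 3.** In either run, the number $h$ of loads made in step (a) during a window satisfies

$$h\le\frac{2m}\omega\log(1+1/\alpha)\le\tfrac12\,d\log\kappa.$$

*Proof.* The operator $\mathcal H$ never increases, and its eigenvalues lie in $[\alpha,1+\alpha]$. So $\log\det\mathcal H$ can fall by at most $m\log(1+1/\alpha)$ in total.

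Loading $vv^\top$ multiplies $T$ by a symmetric matrix $M$ with $M^2=I-\frac12vv^\top$. Hence

$$\|MF_iM\|_F^2\le\|F_iM\|_F^2=\|F_i\|_F^2-\tfrac12\|F_iv\|^2.$$

If $\mathcal H'$ is the updated operator, concavity of the log-determinant gives

$$\log\det\mathcal H'-\log\det\mathcal H\le\mathrm{tr}\big[\mathcal H^{-1}(\mathcal H'-\mathcal H)\big]=\sum_i\big(\|MF_iM\|_F^2-\|F_i\|_F^2\big)\le-\tfrac12v^\top Wv\le-\tfrac\omega2.$$

This proves the first inequality. The second follows from (8) and $1+1/\alpha\le\kappa^{26}$. ∎

In the auxiliary run, let $\bar\beta_r$ be the average of $\beta_s$ over round $r$. With $T$ taken just before step (d), define the error

$$\Delta_r=H_r-2^r\bar\beta_r\,TCT^\top,$$

and put $\Delta_0=0$.

**Lemma 4.** Conditionally on all snapshots before the window, $\mathbb E\|\Delta_r\|_F^2\le45^2\,m/\tau$ for every $r\le L$.

*Proof.* Write $\sigma_r^2=\mathbb E\|\Delta_r\|_F^2$. We derive a recursion for $\sigma_r$ in three steps.

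*Step 1: the whitened covariance is bounded apart from the previous error.* Put $M=(I+H_r)^{-1/2}$. Just after step (d),

$$2^r\bar\beta_r\,TCT^\top=M(H_r-\Delta_r)M\preceq I-M\Delta_rM.$$

Since $\bar\beta_r\ge1/2$, it follows that

$$2^{r+1}TCT^\top\preceq4(I-M\Delta_rM),\qquad \|M\Delta_rM\|_F\le\|\Delta_r\|_F.\tag{11}$$

Now let $s$ belong to round $r$. Use the subscript $s$ for the values of $T,\mathcal J,\mathcal H,W$ at step (b), and put $D_s=2^rT_sCT_s^\top$. Apply (11) for round $r-1$, together with the monotonicity of eigenvalues, to get

$$\|(D_s-4I)_+\|_F\le4\|\Delta_{r-1}\|_F.\tag{12}$$

For $r=1$ this holds because $D_s\preceq2I$.

*Step 2: the variance of one estimate.* Put $\zeta_s=2^{r/2}T_sy_s$, which has law $N(0,D_s)$ given $\mathcal F_{s-1}$. Define

$$\Xi_s=\mathcal H_s^{-1}\mathcal J_s^*(\zeta_s\zeta_s^\top-D_s).$$

This has conditional mean zero. Since $0\preceq\mathcal J\mathcal H^{-1}\mathcal J^*\preceq\mathrm{Id}$, we have

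$$\|\mathcal J_s\Xi_s\|_F^2\le\sum_i\langle F_i,\zeta_s\zeta_s^\top-D_s\rangle^2.$$

The variance formula for Gaussian quadratic forms then gives

$$\mathbb E\big[\|\mathcal J_s\Xi_s\|_F^2\mid\mathcal F_{s-1}\big]\le2\sum_i\mathrm{tr}(D_sF_iD_sF_i)\le2\,\mathrm{tr}(D_s^2W_s).$$

By (5), $\mathrm{tr}\,W_s\le m$, and by step (a), $W_s\preceq\omega I$. Also $D_s^2\preceq32I+2(D_s-4I)_+^2$. Combining these facts with (12) yields

$$\mathbb E\|\mathcal J_s\Xi_s\|_F^2\le\nu\triangleq64\,(m+\omega\sigma_{r-1}^2).\tag{13}$$

*Step 3: summing over the round.* From step (b),

$$2^r(\hat B_s-\beta_sC)=c_s\Xi_s+e_s\Xi_s+2^r\mathcal H_s^{-1}\big[\mathcal J_s^*(T_sQ_sT_s^\top)-\alpha\beta_sC\big].\tag{14}$$

We bound the sums of the three terms after applying the map $\mathcal J$ in force at step (d). Recall that $\|\mathcal JB\|_F\le\|\mathcal J_sB\|_F$ for every $B$.

For the first term, let $S_s$ be the partial sum of $c_i\Xi_i$ within the round. Both $\mathcal J_s$ and $c_s$ are $\mathcal F_{s-1}$-measurable, so the cross term vanishes in

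$$\mathbb E\|\mathcal J_sS_s\|_F^2=\mathbb E\|\mathcal J_sS_{s-1}\|_F^2+\mathbb E\big[c_s^2\|\mathcal J_s\Xi_s\|_F^2\big]\le\mathbb E\|\mathcal J_{s-1}S_{s-1}\|_F^2+4\nu.$$

The full sum therefore has root mean square norm at most $2\sqrt{\tau\nu}$.

For the second term, no independence is needed. By (10) and Cauchy–Schwarz,

$$\Big\|\mathcal J\sum_se_s\Xi_s\Big\|_F\le\tfrac12\Big(\sum_s\|\mathcal J_s\Xi_s\|_F^2\Big)^{1/2}.$$

Its root mean square is at most $\frac12\sqrt{\tau\nu}$.

For the third term, use (10), $\|C\|_F\le1$ and $\|\alpha\mathcal J_s\mathcal H_s^{-1}\|\le\sqrt\alpha/2$. Each summand has image of norm at most $2^L\sqrt\alpha\,(1+\frac54)=\frac94\tau^{-1/2}$.

Taking the positive part cannot increase the Frobenius distance to a positive semidefinite matrix. Dividing the three bounds by $\tau$ and using $\omega=\tau/1600$ gives

$$\sigma_r\le\frac52\sqrt{\frac\nu\tau}+\frac9{4\sqrt\tau}\le22.25\sqrt{\frac m\tau}+\frac{\sigma_{r-1}}2.$$

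Induction from $\sigma_0=0$ completes the proof. ∎

### 6.3 Proof of Theorem 1

Put $\delta=\sum_r\|\Delta_r\|_F$. Call a window *good* if it is stable and $\delta\le\frac12\sqrt d\log\kappa$.

*Most windows are good.* Lemma 4 gives $\mathbb E\delta^2\le45^2L^2m/\tau$. By (8), $L\le18\log\kappa$ and Markov's inequality, the bound on $\delta$ fails with conditional probability at most $0.01$.

Let $I_i$ indicate that window $i$ is not good, and let $\vartheta_i$ be its value of $\vartheta$. By Lemma 2, $I_i-302\vartheta_i$ has conditional mean at most $0.02$. It lies in an interval of length $303$. The Azuma–Hoeffding inequality gives

$$\Pr\Big(\sum_i(I_i-302\vartheta_i)>0.12K\Big)\le\exp(-0.02K/303^2)\le\kappa^{-2}.$$

On the other hand, $\sum_i\vartheta_i\le\log(a_1/a_{t_0+1})\le4\log\kappa$ always. Outside the exceptional event, at most $0.12K+1208\log\kappa<K/2$ windows fail to be good.

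Let $G_1$ and $\mathcal E_1$ be the first $t_0$ columns of $G$ and $\mathcal E$, and let $x$ be the first column of $\Gamma_0^{1/2}G$. By (7), the Gaussian density bound and Markov's inequality, we have

$$\|G_1^\dagger\|\le\kappa,\qquad \min_{j\in\Omega_0}|x_j|\ge\kappa^{-3.5},\qquad \|x\|\le\kappa^{1.5}\tag{15}$$

with probability at least $1-4\kappa^{-2}$. It remains to show that, under (15), every good window votes for $\Omega_0$. This part of the argument is deterministic.

*A nearly silent subspace exists.* Put $Z=\Phi_0\Gamma_0^{1/2}+\mathcal E_1G_1^\dagger$. The first $t_0$ columns of $Y$ equal $ZG_1$. Choose a $d$-dimensional subspace $\mathcal N$ orthogonal to $\mathrm{range}[Z]$. It lies in $V_{t_0+1}$, and hence in the row space of $T$ at all times. For unit $v\in\mathcal N$,

$$v^\top Cv=\|(\mathcal E_1G_1^\dagger)^\top v\|^2/a\le\kappa^{-27}.\tag{16}$$

*Most of this subspace survives.* Define a quadratic form $\Sigma$ on the row space of $T$ by $\Sigma(T^\top o)=\|o\|^2$. Its eigenvalues are the inverse squared singular values of $T$, so they are at least one. Initially $\Sigma(v)=\|v\|^2$. Step (c) only restricts $\Sigma$ to a smaller space. Loading $H$ changes its value at $T^\top o$ to $o^\top(I+H)o$.

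Let $o_1,\dots,o_d$ be an orthonormal basis of $\{o:T^\top o\in\mathcal N\}$. A load $H$ increases $\log\det\Sigma|_{\mathcal N}$ by at most $\sum_io_i^\top Ho_i$. In step (a) this is at most one. In step (d), since $\|T^\top o_i\|\le1$, (16) bounds it by

$$2^r\bar\beta_r\,d\,\kappa^{-27}+\sqrt d\,\|\Delta_r\|_F.$$

We have $\sum_r2^r\bar\beta_r\le10\kappa^{12}$. At the end of the window, Lemma 3 therefore gives

$$\log\det\Sigma|_{\mathcal N}\le h+d+\sqrt d\,\delta<2d\log\kappa.$$

So more than $d/2$ eigenvalues of $\Sigma|_{\mathcal N}$ are at most $\kappa^4$. By the Courant–Fischer theorem, $\dim\mathcal U>d/2$.

*The MUSIC test keeps the true atoms and few others.* Take a unit vector $v\in\mathcal U$, so that $\Sigma(v)\le\kappa^4$. Applying (11) with $r=L$, and using $a\le\kappa$ and $1+\delta\le\kappa$, gives

$$v^\top C_0v\le a\,2^{1-L}(1+\delta)\,\Sigma(v)\le2\kappa^{-6}.$$

By (A1), $(v^\top\phi_j)^2\le2\kappa^{-5}\le\kappa^{-4}$ for every $j\in\Omega_0$. Thus the set $\Omega$ in (6) contains $\Omega_0$.

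Suppose that $|\Omega|\ge k+\lceil d/2\rceil$, and choose $\Omega'$ of exactly this size with $\Omega_0\subseteq\Omega'\subseteq\Omega$. By (A2) its atoms are independent, and $|\Omega'|+\dim\mathcal U>n$. Some unit vector $b$ therefore has $\Phi_{\Omega'}b\in\mathcal U$. But then

$$\kappa^{-1}\le\|\Phi_{\Omega'}b\|=\|P_{\mathcal U}\Phi_{\Omega'}b\|\le\sqrt n\,\kappa^{-2},$$

which is impossible. Hence (A2) applies to $\Omega$ itself.

*Pruning is exact.* The vector $\hat x$ is a positive multiple of $x+\Phi_\Omega^\dagger\varepsilon_1$, with $x$ padded by zeros. The second term has norm at most $\kappa^{-15}$. By (15), the ratio $|\hat x_j|/\|\hat x\|$ is at least $\kappa^{-5}/4$ on $\Omega_0$ and at most $2\kappa^{-11.5}$ elsewhere. The window votes for $\Omega_0$.

The total failure probability is at most $5\kappa^{-2}\le1/\kappa$. The hypothesis (2) implies $\log^2\kappa\le m$, so Lemma 3 gives the stated operation count. ∎

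### 6.4 Proof of Lemma 1

Put $p=k+\lceil d/2\rceil$ and $\ell=n-p+1$, so that $\ell\ge\lceil d/2\rceil$. Fix a set of $p$ columns of $A+\epsilon R$ containing those in $\Omega_0$, and single out one of them.

Condition on the others and choose $\ell$ orthonormal directions perpendicular to their span. The selected column has independent Gaussian coordinates of variance $\epsilon^2$ in these directions. Its distance from that span is therefore below $\epsilon m^{-3}$ with probability at most $m^{-3\ell}$. There are at most $m^{\ell+1}$ choices of set and column, so all these distances are at least $\epsilon m^{-3}$ except with probability $1/m$.

On this event, each such submatrix has smallest singular value at least $\epsilon m^{-3}/\sqrt p$. By Markov's inequality, every column of $R$ has norm at most $m^{3/2}$, again except with probability $1/m$. Normalization then divides each column by at most $2m^{3/2}$, which gives (A2) with $\kappa=2m^5/\epsilon$. ∎

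### 6.5 Proof of Theorem 2

*Part (I).* As in Section 6.1, take $\Psi=I$. Put $t_1=\min(t,\lfloor k/2\rfloor)\ge t/3$ and $U=[u_1,\dots,u_{t_1}]$. The estimator minimizes $\|P_\Omega^\perp U\|$ over sets of size $k$, where $P_\Omega^\perp$ projects onto $\mathrm{range}[\Phi_\Omega]^\perp$.

Let $G_1$ and $Y_1$ be the first $t_1$ columns of $G$ and $Y$. Except with probability $3\kappa^{-2}$, we have $\|G_1^\dagger\|\le\kappa$ and $\|G_1\|\le\kappa^2$. Then $\sigma_{\min}(Y_1)\ge\kappa^{-3}$ and $\|Y_1\|\le\kappa^{5/2}+\eta$. In particular, $\|P_{\Omega_0}^\perp U\|\le\eta\kappa^3$. Any minimizer $\Omega$ must therefore satisfy

$$\|P_\Omega^\perp\Phi_0\Gamma_0^{1/2}G_1\|\le\eta\kappa^3\|Y_1\|+\eta\le\eta\kappa^6.\tag{17}$$

Fix $\Omega\ne\Omega_0$ and put $j=\min(|\Omega\setminus\Omega_0|,\lceil d/2\rceil)$. Let $\mathcal S_0=\mathrm{range}[\Phi_0]$, and let $\mathcal S$ be a $k$-dimensional space containing $\mathrm{range}[\Phi_\Omega]$.

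Choose $j$ atoms from $\Omega\setminus\Omega_0$. By (A2), every unit vector in their span has distance at least $\kappa^{-3/2}$ from $\mathcal S_0$. So at least $j$ principal angles between the equidimensional spaces $\mathcal S$ and $\mathcal S_0$ have sine at least $\kappa^{-3/2}$. Since $\sigma_{\min}(\Phi_0\Gamma_0^{1/2})\ge\kappa^{-3/2}$, the matrix $P_\Omega^\perp\Phi_0\Gamma_0^{1/2}$ has at least $j$ singular values of size $\kappa^{-3}$ or more.

Thus (17) forces $jt_1$ independent standard Gaussians to have magnitude at most $\eta\kappa^9\le\eta^{1/4}$. This has probability at most $\eta^{jt_1/4}$. A union bound over $\Omega$, using $\binom mk\le(em/k)^k\le\eta^{-t_1d/16}$, gives

$$\sum_{j\ge1}m^{2j}\eta^{j/4}+\binom mk\eta^{t_1d/8}\le2\kappa^{-2}+\kappa^{-1}.$$

Since $\kappa\ge m\ge6$, the total failure probability is at most $2/\kappa$.

*Part (II).* Put $q=\lfloor m/k\rfloor$. Let $A$ contain $q$ copies of each of the first $k$ coordinate vectors, with any remaining columns equal to the first. Form $\Phi$ from (4) with $\epsilon=m^{-3}$. Independently, choose $\Omega_0$ by picking one index uniformly from each of the $k$ groups of $q$ copies. Take $\Gamma_0=I$, $\Psi=I$, and iid Gaussian noise of variance $\lambda=\eta^2/m^3$.

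With probability at least $1-3/m$, both events in the proof of Lemma 1 hold and $\|\mathcal E\|\le\eta$. The instance then satisfies (A1)–(A3). Moreover, each atom is within $2m^{-3/2}\le1/(4k)$ of its coordinate vector.

With probability at least $\frac34\cdot\frac{13}{16}>0.6$, the dictionary has this closeness property and the estimator succeeds. So we can fix a dictionary with the closeness property on which the success probability, averaged over $\Omega_0$, $G$ and the noise, is at least $0.6$.

For each of the $q^k$ possible supports $\Omega$, write $\Phi_\Omega^\top\Phi_\Omega=I+E$. The matrix $E$ has zero diagonal and entries of magnitude at most $1/(2k)$, so $\|E\|_F\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\log\det(I+E)\ge-1/4$.

A snapshot has covariance $C_\Omega=\Phi_\Omega\Phi_\Omega^\top+\lambda I$. Its divergence from a standard Gaussian satisfies

$$2\,\mathrm{KL}\big(N(0,C_\Omega)\,\|\,N(0,I)\big)=\mathrm{tr}\,C_\Omega-n-\log\det C_\Omega\le-d+n\lambda+d\log\tfrac1\lambda+\tfrac14\le d\log\tfrac1\lambda.$$

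The mutual information between $\Omega_0$ and $Y$ is therefore at most $\frac12td\log(1/\lambda)$. Fano's inequality gives

$$\tfrac12\,td\log(1/\lambda)\ge0.6\,k\log q-\log2\ge0.35\,k\log q.$$

Finally, $\log(1/\lambda)\le2.1\log(1/\eta)$, which proves the claim. ∎

## 7 Conclusions

For independent Gaussian sources and small noise, snapshots and spare measurements trade off through their product. This holds for highly coherent dictionaries and an unknown temporal correlation. At bounded redundancy, polynomial conditioning and inverse-polynomial noise, a sequential covariance fit followed by a MUSIC test attains the worst-case statistical limit up to logarithms.

The constants in our proof are far too large for practice, and we report no experiments. We do not know whether $m$ in Theorem 1 can be replaced by $k\,\mathrm{polylog}(m)$ in polynomial time, or whether the dependence on $\kappa$ can be removed in the noiseless case.

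## References

[1] T. W. Anderson, "Asymptotically efficient estimation of covariance matrices with linear structure," *Annals of Statistics*, vol. 1, 1973.

[2] J. Blanchard and M. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Processing Letters*, vol. 19, 2012.

[3] D. Bleichenbacher, A. Kiayias, and M. Yung, "Decoding of interleaved Reed Solomon codes over noisy data," *Proc. ICALP*, 2003.

[4] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[5] M. Davies and Y. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Info. Theory*, vol. 58, 2012.

[6] P. Feng, "Universal minimum-rate sampling and spectrum-blind reconstruction for multiband signals," PhD thesis, University of Illinois, Urbana-Champaign, 1998.

[7] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *Proc. COLT*, 2013.

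[8] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," *Proc. COLT*, 2019.

[9] J. Kim, O. Lee, and J. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Info. Theory*, vol. 58, 2012.

[10] K. S. Kim and S.-Y. Chung, "Greedy subspace pursuit for joint sparse recovery," arXiv:1601.07087, 2016.

[11] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Info. Theory*, vol. 58, 2012.

[12] B. Ottersten, P. Stoica, and R. Roy, "Covariance matching estimation techniques for array signal processing applications," *Digital Signal Processing*, vol. 8, 1998.

[13] D. Tyler, "A distribution-free M-estimator of multivariate scatter," *Annals of Statistics*, vol. 15, 1987.

[14] P. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming*, vol. 73, 1996.

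[15] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 37, 1989.

[16] D. Wipf and B. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Processing*, vol. 55, 2007.

[17] D. Wipf, J.-M. Yun, and Q. Ling, "Augmented Bayesian compressive sensing," *Proc. Data Compression Conference*, 2015.

[18] Z. Zhang and B. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Selected Topics in Signal Processing*, vol. 5, 2011.

[19] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. Royal Statistical Society B*, vol. 79, 2017.
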